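# Product States Achieve Two Thirds for 2-Local Qubit Hamiltonians with Product Projectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much entanglement can increase the energy of a 2-local Hamiltonian whose terms are themselves unentangled. For nonnegative combinations of product projectors on qubits, we prove that some product state achieves 2/3 of the maximum energy. This is tight when a pair of qubits may carry several terms. We also give a randomized classical algorithm with approximation ratio 0.64, improving on the ratio 0.40 of Hallgren, Lee, and Parekh. If the Hamiltonian has no 1-local part, a second algorithm achieves 2/3 − ε for every ε > 0, which is optimal for product states. All three results also hold for rank 2 projectors, where the previously proved algorithmic ratios were 0.565 in general and 0.639 for terms without 1-local parts. For product projectors on qudits of dimension $d$, again with repeated pairs allowed, we show that the worst-case product-state ratio is $(2-o(1))/d$.

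## 1 Introduction

Many classical algorithms for the Local Hamiltonian problem output a product state. Their performance is limited by $\mathrm{OPT}_{\rm prod}/\mathrm{OPT}$, where $\mathrm{OPT}$ is the largest eigenvalue and $\mathrm{OPT}_{\rm prod}$ is the largest energy of a product state. For positive semidefinite 2-local terms on qubits, Gharibian and Kempe [4] showed that this ratio is at least 1/2. The projector onto a Bell state attains their bound.

In that example the constraint itself is entangled. Entanglement can also help when no single constraint asks for it, because different constraints need not commute. We determine how large this second effect can be.

### Hamiltonians with product projectors

A *product projector* is an operator $P\otimes Q$, where $P$ and $Q$ are rank 1 projectors on two different qubits. We consider nonnegative combinations of product projectors. Equivalently, every local term is a separable operator. As in MAX-2-AND, which is the diagonal case, several terms may act on the same pair.

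Hallgren, Lee, and Parekh [7, Section 4] singled out product projectors and observed that the problem remains QMA-hard. Their algorithm achieves $0.796\,\mathrm{OPT}_{\rm prod}$. They combine this with the general bound of 1/2 to get a ratio of about 0.40. That last step does not use the product structure, which suggests our question: what is the correct replacement for 1/2?

### Related work

Parekh and Thompson [11] achieve 0.387 for general positive terms. For rank 2 projectors they prove 0.565, and 0.639 when the terms have no 1-local parts. They conjecture from numerical evidence that their algorithm achieves 0.653 for rank 2, and they show that product states cannot exceed 2/3 in that case.

For Quantum Max Cut, the product-state ratio 0.498 of Gharibian and Parekh [5] was raised to the optimal 1/2 in [12]. That paper also extends the result, with numerical verification, to positive terms without 1-local parts. Jorquera et al. [8] use entangled states to reach 0.595 for projectors onto maximally entangled two-qubit states. Higher ratios are known for particular models, such as the transverse field Ising model [10].

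### Our results

Let $H$ be a nonnegative combination of product projectors and two-qubit projectors of rank 2. We prove the following.

- $\mathrm{OPT}_{\rm prod}\ge\frac23\mathrm{OPT}$. With repeated pairs allowed, this is tight for either kind of projector alone (Theorem 7).
- A product state of expected energy at least $0.64\,\mathrm{OPT}$ can be found in polynomial time (Theorem 9).
- If $H$ has no 1-local part, the ratio improves to $2/3-\varepsilon$ (Theorem 10).

For rank 2 projectors, the first result shows that the upper bound in [11] is the true product-state ratio. The third matches that bound algorithmically when there is no 1-local part.

For product projectors on qudits, we show that the worst-case ratio lies between $2/(d+O(\sqrt{d\log d}))$ and $2/(d+1)$ (Theorem 11). The upper bound again uses repeated pairs. For general positive terms the ratio is $1/d$ [4].

In terms of techniques, the existence proofs measure an optimal state one site at a time, as in the recursive Schmidt decomposition of [4]. Random local measurements were used by Lieb [9] and by Bravyi, Gosset, König, and Temme [1]. Our measurements are adapted to the current conditional state, so that a correlation shrinks at only one of its two ends. For qubits we finish with a global sign flip, an operation also used in [7].

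The algorithms start from the Gaussian rounding of [2, 5, 11]. The first adds a correction that makes the 1-local part scale exactly. The second treats a matching of highly entangled pairs separately, following [12]. It also gives every other strongly correlated qubit a preferred axis, and shows that these axes are nearly aligned with all strong correlations.

### Open questions

Our algorithm for instances with a 1-local part falls short of 2/3. Can the gap from 0.64 be closed? Is the qudit ratio exactly $2/(d+1)$ for every $d$? What is the ratio if each pair carries at most one product projector? Our lower bounds apply to that case, but our tight example does not.

## 2 Background

### 2.1 Notation

Let $W_1,W_2,W_3$ be the Pauli matrices, and let $W_p=(W_{p1},W_{p2},W_{p3})$ denote them on qubit $p$. The *moments* of a state are the vectors $r_p=\langle W_p\rangle\in\mathbb R^3$ and the matrices $T_{pq}=(\langle W_{pi}W_{qj}\rangle)_{ij}$ for $p\ne q$. Vectors $x_1,\dots,x_n$ in the unit ball specify the product state $\bigotimes_p\frac12(I+x_p\cdot W_p)$. This is a mixture of pure product states, so its energy is at most $\mathrm{OPT}_{\rm prod}$.

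We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the trace norm. Singular value decompositions are written $T=\sum_i t_ie_if_i^T$ with $t_1\ge t_2\ge t_3\ge0$.

### 2.2 Reducing approximation to two moment conditions

Write $H=\sum_\ell H_\ell$, where a term on qubits $p,q$ has Pauli expansion
$$H_\ell=c_\ell I+h_\ell\cdot W_p+h'_\ell\cdot W_q+\sum_{i,j}(J_\ell)_{ij}W_{pi}W_{qj}.$$
The *1-local part* of $H$ is the sum of all the terms $h_\ell\cdot W_p+h'_\ell\cdot W_q$. A state with moments $(r,T)$ has energy
$$V(r,T):=\sum_\ell\big[c_\ell+h_\ell\cdot r_p+h'_\ell\cdot r_q+\mathrm{Tr}(J_\ell^TT_{pq})\big].$$
Let $c:=\sum_\ell c_\ell$. This is the energy of the maximally mixed state, so $c\le\mathrm{OPT}$.

▶ **Definition 1.** *A Hamiltonian is* mild *if $\|J_\ell\|_1\le c_\ell$ for every term.*

All our qubit results hold for mild Hamiltonians. The definition places no restriction on the 1-local part.

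▶ **Lemma 2.** *Nonnegative combinations of product projectors and rank 2 projectors are mild.*

**Proof.** A product projector equals $\frac14(I+a\cdot W_p)(I+b\cdot W_q)$ for unit vectors $a,b$. So $c_\ell=1/4$ and $J_\ell=ab^T/4$.

A rank 2 projector $P$ has $c_\ell=1/2$. Choose an orthogonal matrix $O$ with $\|J_\ell\|_1=\mathrm{Tr}(J_\ell^TO)$, and put $K=\sum_{ij}O_{ij}W_i\otimes W_j$. One of $\pm O$ is a rotation, so $K$ is unitarily equivalent to $\pm\sum_iW_i\otimes W_i$ and has eigenvalues $\pm(1,1,1,-3)$. For either sign the two largest eigenvalues sum to 2. Hence $\|J_\ell\|_1=\frac14\mathrm{Tr}(PK)\le\frac12$. ◀

▶ **Lemma 3.** *Let $H$ be mild, and let $(r,T)$ be any collection of vectors and matrices. Suppose that random vectors $x_p$ in the unit ball satisfy*
$$\mathbb E[x_p]=\alpha r_p,\qquad \big\|\mathbb E[x_px_q^T]-\alpha T_{pq}\big\|\le1-\alpha-\eta\quad(p\ne q).$$
*Then the corresponding product state has expected energy at least $\alpha V(r,T)+\eta c$. If $H$ has no 1-local part, the first condition is unnecessary.*

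**Proof.** Subtract $\alpha V(r,T)$ from the expected energy. The 1-local contributions cancel. Each term then contributes at least $(1-\alpha)c_\ell-(1-\alpha-\eta)\|J_\ell\|_1\ge\eta c_\ell$. ◀

### 2.3 Constraints on two and three qubits

We use the following standard consequences of measuring a neighboring qubit. The inequality in part (c) is Busch's condition for joint measurability [3].

▶ **Lemma 4.** *Fix a state, distinct qubits $p,q$, and a unit vector $b$. Put $r=r_p$, $u=T_{pq}b$, and $\beta=b\cdot r_q$. Then*

*(a) $|r\pm u|\le1\pm\beta$;*

*(b) $|u-\beta r|^2\le(1-|r|^2)(1-\beta^2)$.*

*If $q'$ is a third qubit, $b'$ is a unit vector, and $u'=T_{pq'}b'$, then*

*(c) $|u\times u'|^2\le(1-|u|^2)(1-|u'|^2)$;*

*(d) $t_2(T_{pq})^2+\|T_{pq'}\|^2\le1$.*

**Proof.** Measure $b\cdot W_q$. Let $B=\pm1$ be the outcome and $m$ the resulting Bloch vector of $p$. Then $|m|\le1$, $\mathbb E[m]=r$, $\mathbb E[B]=\beta$, and $\mathbb E[mB]=u$. Part (a) follows from $r\pm u=\mathbb E[m(1\pm B)]$. Part (b) is Cauchy–Schwarz applied to $u-\beta r=\mathbb E[(m-r)(B-\beta)]$.

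For (c), also measure $b'\cdot W_{q'}$, with outcome $B'$, and condition $m$ on both outcomes. We have $u\pm u'=\mathbb E[m(B\pm B')]$ and $|B+B'|+|B-B'|=2$. Thus $|u+u'|+|u-u'|\le2$. Squaring twice gives $|u|^2+|u'|^2\le1+(u\cdot u')^2$, which is equivalent to (c).

For (d), choose $b'$ with $|u'|=\|T_{pq'}\|$. In the span of the top two right singular vectors of $T_{pq}$, choose $b$ with $u\perp u'$. Then $|u|\ge t_2(T_{pq})$ and $|u|^2+|u'|^2\le1$. ◀

### 2.4 Gaussian rounding

Let $v_0$ be a unit vector, and let $v_{p1},v_{p2},v_{p3}$ be orthonormal for each $p$. Put $r_p=(v_0\cdot v_{pi})_i$ and $T_{pq}=(v_{pi}\cdot v_{qj})_{ij}$. For a standard Gaussian vector $g$, define
$$g_p=(g\cdot v_{pi})_i,\qquad y_p=\mathrm{sgn}(g\cdot v_0)\,g_p/|g_p|.\tag{1}$$
This type of rounding is analyzed with Hermite expansions in [11]. We derive the estimates we need directly.

▶ **Lemma 5.** *(a) $\mathbb E[y_p]=\chi(|r_p|)\,r_p$, where $\chi(t)=\frac4{\pi t}\int_0^1z\arcsin(tz)\,dz$ and $\chi(0)=\frac4{3\pi}$. On $[0,1]$,*
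$$0.424\,(1+t^2/10)\le\chi(t)\le0.425+0.075\,t^2.$$
*(b) If $T_{pq}=\sum_it_ie_if_i^T$, then $F_{pq}:=\mathbb E[y_py_q^T]=\sum_i\phi_ie_if_i^T$, where*
$$\frac8{9\pi}\Big(t_i+\frac3{50}t_i^3+\frac{27}{1960}t_i^5+\frac{t_i}{50}\sum_{j\ne i}t_j^2\Big)\le\phi_i\le\frac{t_i}3.$$
*(c) $\|F_{pq}-0.316\,T_{pq}\|\le0.018$.*

**Proof.** Let $w,w'$ be independent uniform unit vectors in $\mathbb R^3$. Then $g_p/|g_p|=2\,\mathbb E_w[w\,\mathrm{sgn}(w\cdot g_p)]$. For unit vectors $v,v'$ we have $\mathbb E[\mathrm{sgn}(g\cdot v)\,\mathrm{sgn}(g\cdot v')]=\frac2\pi\arcsin(v\cdot v')$ [6]. Therefore
$$\mathbb E[y_p]=\tfrac4\pi\,\mathbb E[w\arcsin(w\cdot r_p)],\qquad F_{pq}=\tfrac8\pi\,\mathbb E[ww'^T\arcsin(w^TT_{pq}w')].$$

Each coordinate of $w$ is uniform on $[-1,1]$, which gives the formula for $\chi$. It is a power series in $t^2$ with nonnegative coefficients, beginning $\frac4{3\pi}(1+t^2/10)$, and $\chi(1)=1/2$. In particular $\chi(t)\le(1-t^2)\chi(0)+t^2/2$. This proves (a).

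For (b), express $w$ and $w'$ in the bases $(e_i)$ and $(f_i)$. Negating both $w_i$ and $w'_i$ shows that the off-diagonal entries vanish. The diagonal entries are
$$\phi_i=\tfrac8\pi\,\mathbb E\Big[w_iw'_i\arcsin\Big(\sum_jt_jw_jw'_j\Big)\Big].$$
Expand $\arcsin z=z+z^3/6+3z^5/40+\cdots$. The result converges absolutely, since $\sum_j|t_jw_jw'_j|\le1$. The coefficient of $t_1^{k_1}t_2^{k_2}t_3^{k_3}$ is a nonnegative multiple of $\mathbb E[w_iw_1^{k_1}w_2^{k_2}w_3^{k_3}]^2$, and it vanishes unless $k_i$ is odd.

The lower bound follows by keeping the displayed monomials, using that $w_1^2,w_1^4,w_1^6,w_1^2w_2^2$ have expectations $\frac13,\frac15,\frac17,\frac1{15}$. For the upper bound, $\phi_i/t_i$ is nondecreasing in every $t_j$. At $t_1=t_2=t_3=1$ the two rounded vectors coincide in these coordinates, so its value is $1/3$.

For (c), we have $\phi_i-0.316t_i\le\frac13-0.316<0.018$. In the other direction, $0.316t_i-\phi_i\le0.0331t_i-0.0169t_i^3$, whose maximum for $t_i\ge0$ is $0.01782\ldots$ ◀

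## 3 The optimal product-state ratio

We first construct a random product state that preserves every Bloch vector and approximates every correlation matrix.

▶ **Lemma 6.** *For every $n$-qubit state there are random unit vectors $z_1,\dots,z_n$ such that*
$$\mathbb E[z_p]=r_p,\qquad\big\|\mathbb E[z_pz_q^T]-\tfrac23T_{pq}\big\|\le\tfrac13\quad(p\ne q).$$

**Proof.** We process the qubits in order. Let $\langle\cdot\rangle_k$ denote expectation in the state of the remaining qubits, conditioned on the first $k$ steps. Step $p$ is as follows.

1. Put $r=\langle W_p\rangle_{p-1}$ and $s=\sqrt{1-|r|^2}$. Choose an orthonormal basis $e_1,e_2,e_3$ with $r=|r|e_3$.
2. Pick $i\in\{1,2,3\}$ uniformly and measure $e_i\cdot W_p$, obtaining $\xi=\pm1$.
3. If $i=3$, set $z_p=\xi e_3$. Otherwise set $z_p=r+s\xi e_i$.

In both cases $|z_p|=1$. Let $R=\mathrm{diag}(s,s,1)$ in the chosen basis. For any observable $A$ on the later qubits, averaging over step $p$ gives
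$$\mathbb E\big[\langle A\rangle_p\big]=\langle A\rangle_{p-1},\qquad\mathbb E\big[z_p\langle A\rangle_p\big]=\tfrac23r\langle A\rangle_{p-1}+\tfrac13R\langle W_pA\rangle_{p-1}.\tag{2}$$
Take $A=I$ and use $Rr=r$. This shows that the conditional mean of $z_p$ is $\langle W_p\rangle_{p-1}$. Iterating the first identity then gives $\mathbb E[z_p]=r_p$.

Now fix $p<q$ and a unit vector $b$. Put $B=b\cdot W_q$, $\beta=\langle B\rangle_{p-1}$, and $u=\langle W_pB\rangle_{p-1}$. Let $r,s,R$ be as in step $p$. By (2), $T_{pq}b=\mathbb E[u]$ and
$$\mathbb E[z_p(b\cdot z_q)]=\mathbb E[z_p\langle B\rangle_{q-1}]=\mathbb E[z_p\langle B\rangle_p]=\mathbb E\big[\tfrac23\beta r+\tfrac13Ru\big].$$
Consequently
$$\big(\tfrac23T_{pq}-\mathbb E[z_pz_q^T]\big)b=\tfrac13\,\mathbb E\big[(2I-R)(u-\beta r)-\beta r\big].$$
It suffices to show that the vector inside the last expectation always has norm at most 1. Apply Lemma 4(b) to the conditional state to write $u-\beta r=s\zeta$ with $|\zeta|^2+\beta^2\le1$. The vector then has coordinates
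$$\big(s(2-s)\zeta_1,\ \ s(2-s)\zeta_2,\ \ s\zeta_3-|r|\beta\big).$$
We have $0\le s(2-s)\le1$. Since $s^2+|r|^2=1$, we also have $(s\zeta_3-|r|\beta)^2\le\zeta_3^2+\beta^2$. So the squared norm is at most $|\zeta|^2+\beta^2\le1$. ◀

▶ **Theorem 7.** *Every mild Hamiltonian satisfies $\mathrm{OPT}_{\rm prod}\ge\frac23\mathrm{OPT}$. Equality holds for a Hamiltonian on two qubits, with no 1-local part, that is both a sum of six product projectors and a sum of three rank 2 projectors.*

**Proof.** Apply Lemma 6 to a top eigenvector. With probability $5/6$ set $x_p=z_p$ for all $p$, and otherwise set $x_p=-z_p$ for all $p$. This leaves $\mathbb E[z_pz_q^T]$ unchanged and gives $\mathbb E[x_p]=\frac23r_p$. Lemma 3 applies with $\alpha=2/3$ and $\eta=0$.

For equality take $H=\sum_{i=1}^3\frac12(I-W_i\otimes W_i)$; compare the rank 2 upper bound in [11]. Each summand is the sum of two orthogonal product projectors. The singlet has energy 3. A product state has energy $\frac12(3-x_1\cdot x_2)\le2$. ◀

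## 4 The algorithm and analysis

### A semidefinite program relaxation

Theorem 7 uses an optimal state. For an efficient algorithm we use the following SDP instead. It is a moment relaxation of the kind used in [7, 11], with constraints on triples of qubits.

$$\begin{aligned}\text{Maximize }\ &V(r,T)\qquad\qquad(S)\\ \text{subject to: }\ &|v_0|=1,\quad v_{p1},v_{p2},v_{p3}\text{ orthonormal},&&\forall p\\ &r_p=(v_0\cdot v_{pi})_i,\quad T_{pq}=(v_{pi}\cdot v_{qj})_{ij},&&\forall p\ne q\\ &\rho_A\text{ is a state on }A\text{ with moments }(r_p,T_{pq})_{p,q\in A},&&\forall A\subseteq[n],\ |A|\le3.\end{aligned}$$

Given a state $|\psi\rangle$, let $v_0$ and $v_{pi}$ be $|\psi\rangle$ and $W_{pi}|\psi\rangle$, regarded as real vectors, and let $\rho_A$ be its marginals. This solution is feasible, so the value of $(S)$ is at least $\mathrm{OPT}$. Lemmas 4 and 5 apply to every feasible solution.

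The program is bounded and strictly feasible. A feasible solution within an additive $\varepsilon c$ of the optimum can therefore be found in time polynomial in the input size and $\log(1/\varepsilon)$. We assume $c>0$, since a mild Hamiltonian with $c=0$ is 1-local and can be solved directly. As usual, we treat the real arithmetic and sampling in the rounding as exact.

### Rounding

The vectors $y_p$ recover at most half of each Bloch vector. We correct this by sometimes pointing a qubit along $r_p$. A single random threshold makes this decision for all qubits, so the two ends of an edge tend to leave the Gaussian rounding together.

**Algorithm 1** Mild Hamiltonians.

1. Solve $(S)$ to within $0.001c$.
2. Write $r_p=\varrho_p\hat r_p$, where $\varrho_p=|r_p|$ and $\hat r_p$ is a unit vector. Set $\theta_p:=1.92-(3-\varrho_p)\chi(\varrho_p)$.
3. Sample $(y_p)$ as in (1). Independently pick $U$ uniformly from $[0,1]$.
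4. Set $x_p:=\theta_p\hat r_p$ if $U<\varrho_p/3$, and $x_p:=y_p$ otherwise.
5. Output the product state specified by $(x_p)$.

The next lemma controls the effect of the correction on correlations.

▶ **Lemma 8.** *Suppose a two-qubit state has $r_p=\varrho\hat r$ with $|\hat r|=1$ and $|r_q|\le\varrho$. If $0\le\nu\le\mu$, then*
$$\|\mu T_{pq}-\nu\hat rr_q^T\|\le\max\big\{\mu\sqrt{1-\varrho^2},\ \mu-\nu\varrho\big\}.$$

**Proof.** The case $\varrho=0$ follows from $\|T_{pq}\|\le1$. Otherwise fix a unit vector $b$, and put $u=T_{pq}b$, $\beta=b\cdot r_q$, and $\gamma=u\cdot r_p-\beta$. Squaring both inequalities of Lemma 4(a) gives $|u|^2\le1+\beta^2-\varrho^2-2|\gamma|$. Since $\nu|\beta|/\varrho\le\mu$,
$$\begin{aligned}|\mu u-\nu\beta\hat r|^2&=\mu^2|u|^2-2\mu\nu\beta(\beta+\gamma)/\varrho+\nu^2\beta^2\\&\le\mu^2(1+\beta^2-\varrho^2)-2\mu\nu\beta^2/\varrho+\nu^2\beta^2.\end{aligned}$$
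The last expression is affine in $\beta^2\in[0,\varrho^2]$. Its values at the endpoints are $\mu^2(1-\varrho^2)$ and $(\mu-\nu\varrho)^2$. ◀

▶ **Theorem 9.** *On a mild Hamiltonian, Algorithm 1 takes polynomial time and returns a product state of expected energy at least $0.64\,\mathrm{OPT}$.*

**Proof.** By Lemma 5(a), $0.424\cdot2.2\le(3-t)\chi(t)\le1.275$ on $[0,1]$. Thus $0.645\le\theta_p<1$, and the output is a valid state. The choice of $\theta_p$ gives
$$\mathbb E[x_p]=\tfrac13\big(\theta_p+(3-\varrho_p)\chi(\varrho_p)\big)r_p=0.64\,r_p.$$

Fix a pair, labeled so that $\varrho:=\varrho_p\ge\varrho_q$. Splitting the range of $U$ at $\varrho_q/3$ and $\varrho/3$, we get
$$\mathbb E[x_px_q^T]=\nu\,\hat r_pr_q^T+(1-\varrho/3)F_{pq},$$
where
$$\nu=\frac{\theta_p}3\big(\theta_q+(\varrho-\varrho_q)\chi(\varrho_q)\big)=\frac{\theta_p}3\big(1.92-(3-\varrho)\chi(\varrho_q)\big).$$
Put $\mu=0.64-0.316(1-\varrho/3)=0.324+0.316\varrho/3$. The first expression for $\nu$ gives $\nu\ge0.645^2/3>0.138$. The second gives $\nu\le0.216+0.142\varrho\le\mu$. Hence $\mu-\nu\varrho\le0.324$. Moreover, by Cauchy–Schwarz,
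$$\mu\sqrt{1-\varrho^2}\le0.324\sqrt{1-\varrho^2}+0.106\varrho\le\sqrt{0.324^2+0.106^2}<0.341.$$
Lemmas 5(c) and 8 now yield
$$\big\|0.64\,T_{pq}-\mathbb E[x_px_q^T]\big\|\le\|\mu T_{pq}-\nu\hat r_pr_q^T\|+0.018\le0.359.$$
By Lemma 3 the expected energy is at least $0.64(\mathrm{OPT}-0.001c)+0.001c\ge0.64\,\mathrm{OPT}$. ◀

## 5 An optimal algorithm for Hamiltonians with no 1-local part

Without a 1-local part, we only need $\|\frac23T_{pq}-\mathbb E[x_px_q^T]\|\le\frac13$. Gaussian rounding achieves this unless $T_{pq}$ has a large singular value. If it has two, the pair is weakly correlated with every other qubit and can be rounded separately. If it has only one, we occasionally round along preferred axes.

**Algorithm 2** Mild Hamiltonians with no 1-local part.

1. Solve $(S)$ to within $\varepsilon c$. Fix one singular value decomposition $T_{pq}=\sum_it_ie_if_i^T$ for each unordered pair.
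2. Call a pair *matched* if $t_2>\sqrt3/2$. For each matched pair, draw an independent uniform unit vector $w$, and set $x_p:=\sum_iw_ie_i$ and $x_q:=\sum_iw_if_i$.
3. For each remaining qubit, let $\tau_p:=\max_{q\ne p}\|T_{pq}\|$. Call $p$ *active* if $\tau_p>0.85$. An active qubit *selects* a pair attaining $\tau_p$. Its axis $a_p$ is the top singular vector of that pair on the side of $p$.
4. Sample $g_p$ and $y_p$ as in (1). With probability $15/16$, set $x_p:=y_p$ for all unmatched qubits. Otherwise set $x_p:=\mathrm{sgn}(a_p\cdot g_p)\,a_p$ for all active qubits, and $x_p:=0$ for the other unmatched qubits.
5. Output the product state specified by $(x_p)$.

▶ **Theorem 10.** *On a mild Hamiltonian with no 1-local part, Algorithm 2 returns a product state of expected energy at least $(\frac23-\varepsilon)\mathrm{OPT}$. It takes time polynomial in the input size and $\log(1/\varepsilon)$.*

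**Proof.** By Lemma 3 and $c\le\mathrm{OPT}$, it suffices to show that $D:=\frac23T_{pq}-\mathbb E[x_px_q^T]$ has norm at most $1/3$ for every pair.

*Matched qubits.* If $\{p,q\}$ is matched, Lemma 4(d) gives $\|T_{pq'}\|<1/2$ for every third qubit $q'$, and likewise at $q$. So the matched pairs are disjoint, and Step 2 is well defined. For the pair itself, $D$ has singular values $|\frac23t_i-\frac13|\le\frac13$. For $\{p,q'\}$, the vector $x_p$ has mean zero and is independent of $x_{q'}$. The error is then $\frac23\|T_{pq'}\|<\frac13$.

*Unmatched qubits.* From now on $p$ and $q$ are unmatched, so $t_2\le\sqrt3/2$. Write
$$\Delta:=\tfrac23T_{pq}-\tfrac{15}{16}F_{pq}=\sum_i\delta_ie_if_i^T,\qquad G(t):=0.4015t-0.0159t^3-0.0036t^5.$$
Lemma 5(b) gives $t_i/3\le\delta_i\le G(t_i)$. For $i\ge2$, the monomial $t_it_1^2$ improves the upper bound to $G(t_i)-0.0053t_i^3$. Both upper bounds are increasing on $[0,1]$. Evaluating the second at $\sqrt3/2$ gives
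$$\delta_2,\delta_3\le0.3323<1/3.\tag{3}$$

If either qubit is inactive, then $t_1\le0.85$ and $D=\Delta$, so $\|D\|\le G(0.85)<0.33$. If both are active, then
$$D=\Delta-k\,a_pa_q^T,\qquad k:=\frac1{8\pi}\arcsin(a_p^TT_{pq}a_q),\qquad|k|\le\frac1{16}.$$

*Case 1: at least one of $p,q$ selects a different pair.* Lemma 4(d) gives $t_2\le\sqrt{1-0.85^2}<0.527$, so $\delta_2,\delta_3<0.212$. If $t_1\le0.75$, then
$$\|D\|\le G(0.75)+\frac{\arcsin0.75}{8\pi}<0.33.$$

Suppose $t_1>0.75$, and set
$$\sigma:=\big(\max\{t_1,0.85\}^{-2}-1\big)\big(t_1^{-2}-1\big)<0.3.$$
We claim that $|a_p\times e_1|^2\le\sigma$. If $p$ selects $\{p,q\}$, the left side is zero. Otherwise apply Lemma 4(c) to $u=t_1e_1$ and $u'=\tau_pa_p$, and use $\tau_p\ge\max\{t_1,0.85\}$. In the same way $|a_q\times f_1|^2\le\sigma$.

Negating an axis does not change the output. So we may assume that $a_p\cdot e_1$ and $a_q\cdot f_1$ are at least $\sqrt{1-\sigma}$. Then
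$$a_p^TT_{pq}a_q\ge t_1(1-\sigma)-0.527\sigma>0,\tag{4}$$
and hence $0<k<\delta_1$.

Split $D$ into blocks along $e_1,e_1^\perp$ and $f_1,f_1^\perp$. The lower right block has norm at most $0.212+k\sigma<\frac13-\frac1{10}$. Replacing each block by a bound on its norm gives
$$\|D\|\le\left\|\begin{pmatrix}\delta_1-k(1-\sigma)&k\sqrt\sigma\\k\sqrt\sigma&\frac13-\frac1{10}\end{pmatrix}\right\|.$$
This symmetric nonnegative matrix has norm at most $1/3$ provided $\frac13-\delta_1+k(1-\sigma)\ge10k^2\sigma$. Since $k\le1/16$, it is enough to have
$$G(t_1)-\tfrac13\le k(1-1.625\sigma).\tag{5}$$
For $t_1\le0.85$ the left side is negative and the right side is positive. The table covers the remaining values. Its four middle columns use (4) and the left endpoint of each interval. Its last column uses the right endpoint.

| $t_1$ | $\sigma\le$ | $a_p^TT_{pq}a_q\ge$ | $k\ge$ | right side of (5) $\ge$ | left side of (5) $\le$ |
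|---|---|---|---|---|---|
| $[0.85,0.90]$ | 0.148 | 0.646 | 0.0279 | 0.021 | 0.015 |
| $[0.90,0.95]$ | 0.056 | 0.820 | 0.0382 | 0.034 | 0.032 |
| $[0.95,0.98]$ | 0.012 | 0.932 | 0.0477 | 0.046 | 0.042 |
| $[0.98,1]$ | 0.002 | 0.976 | 0.0537 | 0.053 | 0.049 |

*Case 2: both qubits select $\{p,q\}$.* Then $t_1>0.85$, $a_p=e_1$, and $a_q=f_1$. The singular values of $D$ are $\delta_1-k$, $\delta_2$, and $\delta_3$. Since $a_p^TT_{pq}a_q=t_1$, the lower bounds on $k$ in the table still hold, and they give $\delta_1-k\le1/3$. Inequality (3) bounds the other two. ◀

## 6 Product projectors on qudits

The sign flip in Theorem 7 is special to qubits. In higher dimension we instead preserve each conditional marginal approximately and add a small amount of noise.

▶ **Theorem 11.** *Let $\alpha_d$ be the infimum of $\mathrm{OPT}_{\rm prod}/\mathrm{OPT}$ over nonzero nonnegative combinations of 2-local product projectors on qudits of dimension $d\ge2$, with repeated pairs allowed. Then*
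$$\frac2{d+O(\sqrt{d\log d})}\le\alpha_d\le\frac2{d+1}.$$

**Proof.** For a Haar-random rank 1 projector $\varphi$ on $\mathbb C^d$, we use the standard identity $\mathbb E[\varphi\otimes\varphi]=(I+\mathrm{SWAP})/(d(d+1))$. Taking a partial transpose gives
$$H:=\mathbb E[\varphi\otimes\bar\varphi]=\frac{I+d\Phi}{d(d+1)},$$
where $\Phi$ projects onto the standard maximally entangled state. By Carathéodory's theorem, $H$ is a finite convex combination of product projectors. It has $\mathrm{OPT}=1/d$ and $\mathrm{OPT}_{\rm prod}=2/(d(d+1))$. This proves the upper bound.

For the lower bound, fix $0<\varepsilon<1$ and put $L=1+\lceil\log(d/\varepsilon)/\log(1+\varepsilon)\rceil$. We measure a top eigenvector one qudit at a time, with the notation of Lemma 6.

At step $p$, let $\tau$ be the conditional reduced state of qudit $p$. For $1\le j<L$, let $\Pi_j$ be its spectral projector for the interval $((1+\varepsilon)^{-j},(1+\varepsilon)^{1-j}]$. Let $\Pi_L$ cover the remaining eigenvalues, which are at most $\varepsilon/d$. Put $d_j=\mathrm{rank}\,\Pi_j$, and discard the zero projectors.

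Measure the POVM with elements $d_j\varphi\,d\mu_j(\varphi)$, where $\mu_j$ is the Haar probability measure on rank 1 projectors in the range of $\Pi_j$. On outcome $\varphi_p$, assign the state $\omega_p=(\varphi_p+\varepsilon I/d)/(1+\varepsilon)$. The identity above gives
$$\Lambda(A):=\sum_jd_j\int\mathrm{Tr}(A\varphi)\,\varphi\,d\mu_j(\varphi)=\sum_j\frac{\Pi_jA\Pi_j+\mathrm{Tr}(\Pi_jA)\Pi_j}{d_j+1}.$$

We need two properties of $\Lambda$. First, on a block $j<L$, the operator $\Lambda(\tau)$ is at least the smallest eigenvalue of $\tau$ in that block, so it dominates $\tau/(1+\varepsilon)$ there. On block $L$, the operator $\varepsilon I/d$ dominates $\tau$. Therefore
$$\mathbb E[\omega_p\mid\text{earlier steps}]=\frac{\Lambda(\tau)+\varepsilon I/d}{1+\varepsilon}\succeq\frac{\tau}{(1+\varepsilon)^2}.\tag{6}$$
Second, for $P=|a\rangle\langle a|$ and any vector $v$, two applications of Cauchy–Schwarz give
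$$\langle v|\Lambda(P)|v\rangle\ge\sum_j\frac{2|\langle v|\Pi_j|a\rangle|^2}{d_j+1}\ge\frac{2|\langle v|a\rangle|^2}{d+L}.\tag{7}$$

Consider a term $P\otimes Q$ on qudits $p<q$, and let $\Lambda_p$ be the map used in step $p$. Apply (6) at step $q$, then $\omega_p\succeq\varphi_p/(1+\varepsilon)$, and finally (7):
$$\begin{aligned}(1+\varepsilon)^3\,\mathbb E[\mathrm{Tr}(P\omega_p)\mathrm{Tr}(Q\omega_q)]&\ge\mathbb E[\mathrm{Tr}(P\varphi_p)\langle Q\rangle_{q-1}]\\&=\mathbb E\big[\langle\Lambda_p(P)\otimes Q\rangle_{p-1}\big]\ge\frac2{d+L}\langle P\otimes Q\rangle_0.\end{aligned}$$
Summing over the terms gives $\alpha_d\ge2/((1+\varepsilon)^3(d+L))$. With $\varepsilon=\sqrt{(\ln d)/d}$, the denominator is $d+O(\sqrt{d\log d})$. ◀
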